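\documentclass[aps,pra,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\W}{\mathcal{W}_k}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Had}{\mathrm{Had}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\dotsig}[2]{#1\!\cdot\!\bm{\sigma}_{#2}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Logarithmic Windows Determine Generic Quantum Circuit Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum circuit Born machine can be trained with a local cost function, which compares model and target only on windows of $k$ neighbouring bits. Many distributions share these marginals, so locality is usually thought to cost accuracy. We ask how wide the windows must be before no wrong distribution \emph{within the model} minimises the cost. For the ladder ansatz of sufficiently large depth $D$, and almost every target that it generates, the answer is $k=\Theta(\log D)$, independently of the number of qubits. With windows of width $O(\log D)$, every global minimiser reproduces the target distribution, and even the target state up to single-qubit phases and complex conjugation. With windows of width at most $1+\log_2D$, there is a continuum of wrong minimisers. Earlier guarantees based on light cones use reduced density matrices on $\Theta(D)$ qubits. For generic circuits of known depth, our windows are exponentially shorter and are read in one basis. The proof constructs a near-Clifford circuit whose parameters stay visible when some output bits are erased, and uses this to peel off the layers of a generic circuit without shrinking the windows.
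\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm needs a cost function that can be optimised and whose minimisers solve the problem at hand. The two requirements often conflict. Global observables lead to barren plateaus even in shallow circuits~\cite{Cerezo}, while local observables may fail to tell a correct solution from an incorrect one.

For generative modelling with quantum circuit Born machines (QCBMs), Leadbeater, Sharrock, Coyle and Benedetti~\cite{LSCB} proposed a compromise called \emph{$f$-local}. It averages an $f$-divergence over the marginals of $k$ consecutive bits. They observed that equal marginals need not imply equal joint distributions, and suggested raising $k$ during training until it reaches the number of qubits $n$. Later work has made the blindness of low-order statistics precise~\cite{Rudolph,Herrero,Raj}. Raj et al.~\cite{Raj}, for example, construct exact minimisers with very small support. As they point out, this is a statement about distributions, and it leaves open whether a given circuit family contains them.

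In this paper, we consider the exactly parameterised setting of~\cite{LSCB}, in which the target is itself an instance of the ansatz. We ask how large $k$ must be for the $f$-local cost to be \emph{faithful}, meaning that every circuit which minimises it outputs the target. A natural guess is that the windows must be as wide as the light cone, since a gate at the start of a depth-$D$ circuit is spread over about $2D$ output qubits. For the choice $D=n$ made in the $f$-local experiments of~\cite{LSCB}, this would leave no room for locality.

We show that, for almost every target, the required width is $\Theta(\log D)$. For circuits of polynomial depth, windows of $O(\log n)$ bits therefore suffice, and each marginal is a table of polynomial size. The statement is global, in that it excludes wrong minimisers anywhere in parameter space. It also gives a result on tomography: a generic depth-$D$ state is determined, among depth-$D$ states, by its reduced density matrices on $O(\log D)$ neighbouring qubits.

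Section~\ref{sec:background} defines the ansatz and the cost, and reviews what marginals are known to determine. Section~\ref{sec:results} states the results, together with an infinitesimal statement on which they rest. Section~\ref{sec:peeling} derives global faithfulness from that statement, which is proved in Appendix~\ref{app:holes}. Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Background}
\label{sec:background}

\subsection{Born Machines with the Ladder Ansatz}

Let $C=\prod_{j=1}^{n-1}\mathrm{CZ}_{j,j+1}$. A QCBM of depth $D$ prepares
\begin{equation}
|\Psi(\theta)\rangle=L_{D+1}\,C\,L_D\cdots C\,L_1|0\rangle^{\otimes n},\qquad L_t=\bigotimes_{j=1}^n g_{j,t},
\end{equation}
and samples from $q_\theta(\bm x)=|\langle\bm x|\Psi(\theta)\rangle|^2$. Here $\theta=(g_{j,t})$ ranges over $\Theta_D=\mathrm{SU}(2)^{n(D+1)}$, and we ignore global phases. Since $C$ fixes $|0\rangle^{\otimes n}$, this family contains all shallower circuits. A property holds for \emph{generic} $\theta$ if it holds outside a proper algebraic subset of $\Theta_D$, and hence almost everywhere.

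In~\cite{LSCB}, each gate is a $z$ rotation followed by an $x$ rotation, after an initial layer of Hadamard gates. This gives the same distributions, because the third Euler rotation of each gate commutes with $C$ and with the measurement. Restoring these redundant rotations gives an analytic map onto $\Theta_D$. By Fubini's theorem, our statements about generic targets thus hold for almost all values of the $n(2D+2)$ angles.

We call $\theta$ and $\theta'$ \emph{equivalent} if $\Psi(\theta')$ is obtained from $\Psi(\theta)$, or from its complex conjugate, by single-qubit $z$ rotations. Equivalent circuits have the same output distribution.

\subsection{Local Cost Functions}

A \emph{window} is an interval of $k$ sites in $[n]=\{1,\dots,n\}$. Let $f$ be convex, strictly convex at $1$, and satisfy $f(1)=0$. For a target $p$, the $f$-local cost with exact classifiers is
\begin{equation}
\mathcal L_k(\theta')=\frac1{n-k+1}\sum_{i=1}^{n-k+1}D_f\big(p^{\,i:i+k-1}\,\big\|\,q_{\theta'}^{\,i:i+k-1}\big),
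\end{equation}
where superscripts denote marginals. Let $\W$ be the family of sets $S\subseteq[n]$ that fit in a window, put $Z_S=\prod_{j\in S}Z_j$, and define the polynomial map
\begin{equation}
\Phi(\theta)=\big(\ev{Z_S}_{\Psi(\theta)}\big)_{S\in\W}.
\end{equation}
These numbers are the Fourier coefficients of the window marginals. If $p=q_\theta$, then $\mathcal L_k(\theta')=0$ exactly when $\Phi(\theta')=\Phi(\theta)$, for every choice of $f$.

\subsection{Determination by Marginals}

The closest earlier guarantee is the following light-cone bound, which we state for the present ansatz.

\begin{theorem}[Section 5, Yu and Wei~\cite{YuWei}]
\label{thm:cone}
The state $\Psi(\theta)$ is determined, among all $n$-qubit states, by its reduced density matrices on intervals of $2D+1$ qubits.
\end{theorem}

Indeed, if $U$ is the circuit, then $\Psi(\theta)$ is the only joint $+1$ eigenvector of the operators $UZ_jU^\dagger$, and each of them acts on such an interval. Algorithms for learning shallow-circuit states also work with regions on the scale of the light cone~\cite{HuangShallow}. Arunachalam et al.~\cite{Arunachalam} recover random brickwork circuits from copies of the output state, a setting in which the learner is not restricted to short windows or to one basis.

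A second line of work shows that generic hidden Markov models~\cite{HuangHMM,Sharan} and matrix product operators~\cite{Baumgratz} are determined by windows whose width is logarithmic in the bond dimension. The bond dimension of a circuit is exponential in $D$, so this approach again leads to windows of width proportional to $D$.

\section{Faithful Local Cost Functions}
\label{sec:results}

\subsection{The Required Window Width}

Our main result determines the required width up to a constant factor. Logarithms are to base two.

\begin{theorem}
\label{thm:main}
There are absolute constants $\kappa$ and $D_0$ with the following property. Let $D\ge D_0$ and $n\ge\kappa\log D$, let $\theta\in\Theta_D$ be generic, and let $p=q_\theta$.
\begin{enumerate}
\item[(i)] If $\kappa\log D\le k\le n$, then every $\theta'\in\Theta_D$ with $\mathcal L_k(\theta')=0$ is equivalent to $\theta$. In particular, $q_{\theta'}=p$.
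\item[(ii)] If $k\le1+\log D$, then the distributions $q_{\theta'}$ with $\theta'\in\Theta_D$ and $\mathcal L_k(\theta')=0$ form a set of dimension at least $nD/2$.
\end{enumerate}
\end{theorem}

The local cost was introduced in~\cite{LSCB} as a lower bound on the global divergence. Part (b) below gives a converse on the model.

\begin{corollary}
\label{cor:main}
In the setting of Theorem~\ref{thm:main}(i), the following hold for all $\theta'\in\Theta_D$.
\begin{enumerate}
\item[(a)] If $\Psi(\theta')$ and $\Psi(\theta)$ have the same reduced density matrix on every window, then $\Psi(\theta')=\Psi(\theta)$.
\item[(b)] For the forward or reverse Kullback-Leibler divergence, $\mathrm{TV}(p,q_{\theta'})^2\le c(\theta)\,\mathcal L_k(\theta')$, where $c(\theta)<\infty$ does not depend on $\theta'$.
\end{enumerate}
\end{corollary}

Genericity cannot be dropped. Measure the cluster state $C|+\rangle^{\otimes n}$ in the bases $Y,X,\dots,X,Y$. The only nontrivial stabiliser that is diagonal in these bases is the product of all $n$ generators. The output is therefore uniform on one parity class, and it agrees with the uniform distribution on any $n-1$ bits. Both distributions belong to the model for every $D\ge1$, so the worst case requires $k=n$.

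\subsection{Erasing Output Bits}

The proof examines which variations of the circuit remain visible when the bits in an interval $H$, called a \emph{hole}, are erased. The gate $g_{j,t}$ influences only its forward cone
\begin{equation}
F(j,t)=[j-\tau,j+\tau]\cap[n],\qquad\tau=D+1-t.
\end{equation}
Let $\Delta_H(\theta)$ be the span of the derivatives of $\Phi$ with respect to the gates with $F(j,t)\subseteq H$. It is contained in
\begin{equation}
K_H(\theta)=\{v\in\operatorname{im}d\Phi_\theta:\ v_S=0\text{ whenever }S\cap H=\emptyset\}.
\end{equation}
Fix $d=200$. We call a nonempty interval $H$ \emph{admissible} if either $|H|\le3$ and $H\subseteq[d+1,n-d]$, or $|H|\le d+2$ and $H$ contains an end of the chain.

\begin{theorem}
\label{thm:holes}
There are absolute constants $\kappa$ and $D_0$ such that the following hold for $D\ge D_0$, $n\ge k\ge\kappa\log D$, generic $\theta\in\Theta_D$, and every admissible $H$.
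\begin{enumerate}
\item[(a)] $K_H(\theta)=\Delta_H(\theta)$.
\item[(b)] If an operator $O$ on $H$ satisfies $\ev{OZ_S}_{\Psi(\theta)}=0$ for all $S$ disjoint from $H$ with $S\cup H\in\W$, then $O=0$.
\item[(c)] $\operatorname{rank}d\Phi_\theta\ge3nD/2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:holes}. Part (c) already yields the lower bound on the window width.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Theorem~\ref{thm:holes}(c) with $k=n$, the map $\theta\mapsto q_\theta$ has generic rank at least $3nD/2$. For $k\le1+\log D$, the family $\W$ has at most $n2^{k-1}\le nD$ nonempty members. Near a generic $\theta$, the fibre of $\Phi$ is thus a manifold of codimension at most $nD$. The restriction of $\theta'\mapsto q_{\theta'}$ to this fibre has rank at least $nD/2$.
\end{proof}

\section{Peeling the Circuit}
\label{sec:peeling}

Two circuits with the same generic marginals give the same tangent space to the image of $\Phi$. This observation is standard in the theory of generic global rigidity~\cite{Connelly}, and our use of holes is analogous to Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid~\cite{Tanigawa}. The space $K_H$ can be read off from the tangent space, so Theorem~\ref{thm:holes} lets us recognise the final gates of both circuits. We assume its hypotheses throughout this section.

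Write $\theta=(g,L)$, with $g\in\Theta_{D-1}$ and $L=L_{D+1}$, and let $\psi=\psi(g)=C\Psi(g)$ be the state before the last layer. Define the measurement axes $\bm\mu_j$ by $L^\dagger Z_jL=\dotsig{\bm\mu_j}{j}$, and put $M_S=L^\dagger Z_SL$. Then $\Phi(\theta)_S=\ev{M_S}_\psi$, and Theorem~\ref{thm:holes}(b) holds with $\psi$ and $M_S$ in place of $\Psi(\theta)$ and $Z_S$. Varying a gate changes $\Phi_S$ at rate $\ev{i[h,M_S]}_\psi$, for a Hermitian $h$ supported in the forward cone of that gate.

Let $\mathcal G\subseteq\Theta_D$ be the complement of a proper algebraic subset, chosen so that on $\mathcal G$:
\begin{itemize}
\item the conclusions of Theorem~\ref{thm:holes} hold, and $d\Phi$ has its maximal rank $r$;
\item no gate maps $Z$ to $\pm Z$, and no axis $\bm\mu_j$ is orthogonal to $\hat{\bm z}$;
\item each $\bm\mu_j$ is linearly independent of the Bloch vector $\bm\beta_j$ of qubit $j$ in $\psi$.
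\end{itemize}

\subsection{Recovering All Measurement Bases}

We first extend Theorem~\ref{thm:holes}(a) to single sites near the ends of the chain.

\begin{lemma}
\label{lem:single}
If $\theta\in\mathcal G$, then $K_{\{j\}}(\theta)=\Delta_{\{j\}}(\theta)$ for every $j\in[n]$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat $j\le d$. Put $H=[1,d]$ and take $v\in K_{\{j\}}\subseteq K_H=\Delta_H$. Then $v_S=\ev{i[h,M_S]}_\psi$, where $h$ is $Cw_DC$ plus single-site terms on $H$, and
\begin{equation}
w_0=0,\qquad w_t=L_tCw_{t-1}CL_t^\dagger+\sum_{l:\,F(l,t)\subseteq H}h_{l,t}.
\end{equation}
We may take $h_{l,t}\in\operatorname{span}\{X_l,Y_l\}$, because a $Z_l$ term can be moved through $C$ to the next gate. For $l\in H\setminus\{j\}$ and $S$ outside $H$, we have $v_{S\cup\{l\}}=0$. Theorem~\ref{thm:holes}(b) then gives $[h,\dotsig{\bm\mu_l}{l}]=0$.

Suppose that some $h_{l,t}$ is nonzero. Let $e\le d$ be the largest value of $l+D+1-t$ among such terms, and put $e_t=e-(D+1-t)$. Then $w_t$ is supported on sites at most $e_t$. Let $o_t$ be the sum of its Pauli terms that act as $X$ or $Y$ at $e_t$. We have $o_t\neq0$ at the first $t$ with $h_{e_t,t}\ne0$.

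If $o_{t-1}\ne0$, then conjugation by $C$ attaches $Z_{e_t}$ to exactly these terms. The next gate turns this factor into one with a nonzero $X$ or $Y$ component. The resulting terms also act on $e_t-1$, so the single-site terms $h_{l,t}$ cannot cancel them, and $o_t\ne0$. By induction, $o_D\ne0$.

The part of $h$ acting on both $e-1$ and $e$ therefore has the form $o\otimes Z_e$, where $o\neq0$ acts as $X$ or $Y$ at $e-1$. Commutators with single-site operators preserve supports of Pauli terms, so this part commutes with $\dotsig{\bm\mu_l}{l}$ for some $l\in\{e-1,e\}$. That would make $\bm\mu_e$ parallel to $\hat{\bm z}$ or $\bm\mu_{e-1}$ orthogonal to it, and both are excluded. Hence $h$ is a sum of single-site terms, and those away from $j$ commute with the measurement.
\end{proof}

Call $(\theta,\theta')$ a \emph{matched pair} if both circuits lie in $\mathcal G$, they have the same image $y$ under $\Phi$, and $\Phi(\Theta_D)$ is a smooth $r$-dimensional manifold $\mathcal N$ near $y$. Then $\Phi$ is a submersion onto $\mathcal N$ at both points, and $K_H(\theta)=K_H(\theta')$ for all $H$. Primes will denote quantities belonging to $\theta'$.

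Given $A_1,\dots,A_n\in\mathrm O(3)$, let $\A$ be the tensor product of the linear maps $\mathds1\mapsto\mathds1$, $\dotsig{\bm\nu}{j}\mapsto\dotsig{(A_j\bm\nu)}{j}$.

\begin{lemma}
\label{lem:bases}
For every matched pair there are $A_j\in\mathrm O(3)$, depending smoothly on the pair, such that $A_j\bm\mu_j=\bm\mu_j'$ and
\begin{equation}
\label{eq:allbases}
\ev{\A O}_{\psi'}=\ev O_\psi\qquad\text{for every operator $O$ supported in a window.}
\end{equation}
\end{lemma}

\begin{proof}
Define $T_j\bm\nu=(\ev{\dotsig{\bm\nu}{j}\,M_{S\setminus\{j\}}}_\psi)_{S\in\W,\,S\ni j}$. This map is injective on $\mathbb R^3$ by Theorem~\ref{thm:holes}(b). Varying $\bm\mu_j$ alone therefore traces out a surface in $\mathcal N$, and so does varying $\bm\mu'_j$ alone. By Lemma~\ref{lem:single}, both are integral surfaces of the smooth plane field $K_{\{j\}}$ on $\mathcal N$. They pass through $y$, so they coincide near $y$.

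Thus, for every unit vector $\bm\nu$ near $\bm\mu_j$, there is a unit vector $\bm\nu'$ with $T_j\bm\nu=T_j'\bm\nu'$. It follows that $T_j=T'_jA_j$ for a unique linear map $A_j$, which depends smoothly on $T_j$ and $T_j'$. It is orthogonal, because $|A_j\bm\nu|=|\bm\nu|$ on an open cone. We have $A_j\bm\mu_j=\bm\mu'_j$, and the entry $S=\{j\}$ gives $A_j\bm\beta_j=\bm\beta'_j$.

Replacing $(\bm\mu_j,\bm\mu'_j)$ by $(\bm\nu,A_j\bm\nu)$ keeps the two images equal, so the pair stays matched for $\bm\nu$ near $\bm\mu_j$. This move does not alter $A_j$. It does not alter any other $A_l$ either, because $A_l$ is continuous, orthogonal, and prescribed on the independent vectors $\bm\mu_l$ and $\bm\beta_l$. Moving the axes one at a time proves Equation~\eqref{eq:allbases} for $O=\prod_{j\in S}\dotsig{\bm\nu_j}{j}$, whenever $S\in\W$ and each $\bm\nu_j$ is near $\bm\mu_j$. Such operators span all operators on a window.
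\end{proof}

\subsection{Recovering the Last Entangling Layer}

Equation~\eqref{eq:allbases} still allows arbitrary local rotations and partial transposes. Larger holes restrict both.

\begin{lemma}
\label{lem:axes}
For every matched pair, $A_j\hat{\bm z}=\pm\hat{\bm z}$ for all $j$, and all the $A_j$ have the same determinant.
\end{lemma}

\begin{proof}
Let $2\le j\le n-d$. There is an admissible $H\supseteq F(j-1,D)$ with right end $j$, namely $[1,j]$ or $[j-2,j]$. Let $\theta_s$ be obtained by multiplying $g_{j-1,D}$ on the left by $e^{-isX}$. On $\psi$, this variation is generated by $h=Z_{j-2}X_{j-1}Z_j$, where $Z_0$ is omitted.

The velocity of $\Phi(\theta_s)$ lies in $K_H(\theta)=\Delta_H(\theta')$. Since $\Phi$ is a submersion, there is a smooth curve $\theta'_s$ through $\theta'$ with $\Phi(\theta'_s)=\Phi(\theta_s)$, whose initial velocity involves only gates with forward cone in $H$. Let $h'$ generate the resulting variation of $\psi'$.

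Apply Lemma~\ref{lem:bases} to $(\theta_s,\theta'_s)$ and differentiate at $s=0$. The derivative of $\A O$ has the form $i[\sum_l\ell_l,\A O]$, with $\ell_l$ acting on site $l$. For $l\notin H$, the axis $\bm\mu_l'=A_l\bm\mu_l$ has zero velocity, so $\ell_l$ commutes with $\dotsig{\bm\mu'_l}{l}$. Put $h''=h'+\sum_{l\in H}\ell_l$. For $O$ supported on $H$, and $S$ disjoint from $H$ with $S\cup H\in\W$, we obtain
\begin{equation}
\ev{[h'',\A O]\,M'_S}_{\psi'}=\ev{[h,O]\,M_S}_\psi=\ev{\A([h,O])\,M'_S}_{\psi'}.
\end{equation}
Theorem~\ref{thm:holes}(b), applied to $\theta'$, gives $[h'',\A O]=\A([h,O])$.

Take $O=\dotsig{\bm\nu}{l}$. The transformation rule for cross products gives $\A([h,O])=\det(A_l)[\A h,\A O]$. Hence $h''-\det(A_l)\A h$ acts trivially on site $l$, for each $l\in H$. The component of $h''$ with the same support as $h$ thus equals both $\det(A_{j-1})\A h$ and $\det(A_j)\A h$, so these determinants agree.

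Up to single-site terms, $h''$ has the form $CwC$ with $w$ supported to the left of $j$. Such an operator acts on site $j$ only through $\mathds1$ and $Z$, which forces $A_j\hat{\bm z}=\pm\hat{\bm z}$. When $j=2$, the two-site part of $h''$ lies in $\operatorname{span}\{X_1Z_2,Y_1Z_2\}$. Repeating the argument with $Y$ in place of $X$ then shows that $A_1$ preserves the equatorial plane. The reflected argument covers the remaining sites and edges.
\end{proof}

\begin{lemma}
\label{lem:peel}
Let $\theta=(g,L)$ be generic and let $\Phi(\theta')=\Phi(\theta)$. Then $\theta'$ is equivalent to a circuit $(g'',L)$ such that $\psi(g'')$ and $\psi(g)$ have the same reduced density matrix on every window.
\end{lemma}

\begin{proof}
Suppose first that the pair is matched. By Lemma~\ref{lem:axes}, after replacing $\theta'$ by its complex conjugate if necessary, all the $A_j$ are rotations. Then $\A O=WOW^\dagger$ for a product unitary $W$ whose factors are diagonal or antidiagonal. The operator $CW^\dagger C$ is again a product unitary, so $W^\dagger\psi'=\psi(g'')$ for some $g''\in\Theta_{D-1}$. Equation~\eqref{eq:allbases} says that this state has the required reduced density matrices. Since $A_j\bm\mu_j=\bm\mu'_j$, the product unitary $L'WL^\dagger$ commutes with every $Z_j$. Hence $\theta'$ is equivalent to $(g'',L)$.

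For general $\theta'$, we use standard facts on the dimension of semialgebraic sets~\cite{BCR}. The image $\Phi(\Theta_D)$ has dimension $r$. Each of the following subsets has smaller dimension:
\begin{itemize}
\item the points near which the image is not a smooth $r$-manifold;
\item the images of points where $\operatorname{rank}d\Phi<r$;
\item the points whose fibre meets $\Theta_D\setminus\mathcal G$ in dimension at least $\dim\Theta_D-r$.
\end{itemize}
For generic $\theta$, the point $\Phi(\theta)$ avoids all three. Its fibre is then a manifold of pure dimension $\dim\Theta_D-r$, in which $\mathcal G$ is dense. The conclusion thus holds on a dense subset of the fibre, and by compactness it holds on the whole fibre.
\end{proof}

\subsection{Induction on the Depth}

The windows need not shrink when a layer is removed, because $C$ commutes with every $Z_S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
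Increase $\kappa$ so that $k\ge2D_0+1$. We fix $n$ and $k$, and use induction on the depth. By Lemma~\ref{lem:peel}, it suffices to show that $\psi(g'')=\psi(g)$. At depth $D_0$, this follows from Theorem~\ref{thm:cone}.

At a larger depth $D$, the circuits $g'',g\in\Theta_{D-1}$ have the same window marginals, so they are equivalent by induction. Since $C$ is real and diagonal, $\psi(g'')$ is obtained from $\psi(g)$ by $z$ rotations and possibly complex conjugation. These operations act on the Pauli operators of site $j$ through a matrix $B_j\in\mathrm O(3)$ that fixes $\hat{\bm z}$. Equality of the reduced density matrices gives
\begin{equation}
\label{eq:last}
\ev{\dotsig{(B_j\bm\nu-\bm\nu)}{j}\,Z_S}_{\psi(g)}=0
\end{equation}
for all $\bm\nu$, and all $S\not\ni j$ with $S\cup\{j\}\in\W$. The operator $C\,\dotsig{(B_j\bm\nu-\bm\nu)}{j}\,C$ is supported in an admissible hole. By Theorem~\ref{thm:holes}(b) at depth $D-1$, it vanishes. Hence every $B_j$ is the identity, and $\psi(g'')=\psi(g)$.
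\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), the circuits are equivalent by Theorem~\ref{thm:main}(i). Equation~\eqref{eq:last} then holds for $\Psi(\theta)$, and Theorem~\ref{thm:holes}(b) shows that the states coincide.

For (b), the proof of Lemma~\ref{lem:peel} shows that $d\Phi$ has constant rank near the compact fibre through $\theta$. By the constant rank theorem and compactness, the distance from any $\theta'$ to this fibre is at most a constant times $\|\Phi(\theta')-\Phi(\theta)\|$. The map $\theta'\mapsto q_{\theta'}$ is Lipschitz and equals $p$ on the fibre. Pinsker's inequality, applied to each window, completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For a generic target generated by the ladder ansatz, the $f$-local cost becomes faithful at window width $\Theta(\log D)$. Up to a constant factor, this is the width at which the window statistics first outnumber the parameters. A schedule that increases $k$ can therefore stop long before $k=n$ without admitting a wrong global minimiser.

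Our results concern the location of the global minimisers. They give no efficient way to find one, and they do not exclude barren plateaus. We have no useful bound on the constant in Corollary~\ref{cor:main}(b), and we expect it to be very large for deep random circuits, whose marginals are nearly uniform. The constants $\kappa$ and $D_0$ produced by the proof are also large, so the theorem does not cover small numerical experiments.

It would be interesting to know whether $(1+o(1))\log D$ bits already suffice. We have also assumed that the model is no deeper than the target, and we do not know how much over-parameterisation faithfulness can tolerate. The same questions can be asked for other entangling layers and for lattices of higher dimension.

\appendix

\section{Proof of Theorem~\ref{thm:holes}}
\label{app:holes}

All three assertions concern the ranks of matrices that are polynomial in $\theta$. For (a), note that $\dim K_H$ is the rank of $d\Phi$ minus the rank of its rows that avoid $H$. Each such rank is constant outside a proper algebraic subset. It is therefore enough to prove the assertions on a nonempty open set, which may depend on $H$.

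Bounding a generic rank at a Clifford circuit is an idea of Haferkamp et al.~\cite{Haferkamp}. Here we need a Clifford circuit that confines every error to $O(\log D)$ sites while keeping different errors distinct. We then perturb its input, so that the errors become visible in the computational basis.

Fix an admissible $H$ and put $b=d+3$, so that $|H|<b$. We choose, in order, a small constant $\eta$, a much smaller constant $\delta$, a large constant $\kappa_0$, and a large $D_0$. Set
\begin{equation}
m=\lceil\kappa_0\log D\rceil,\qquad R=\lfloor\delta^2m\rfloor,\qquad\rho=2\delta m,
\end{equation}
and take $\kappa$ large enough that $k\ge13m$. We identify subsets of $[n]$ with vectors in $\F^n$.

\subsection{A Clifford Circuit with Walls}

The \emph{walls} are the multiples of $2m$ in $[2m,n-2m]$, except any that lies within distance $d$ of $H$. The other sites are \emph{active}. They form \emph{blocks} of length between $m$ and $6m$, and one block contains $H$.

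Write $\Had$ for the Hadamard gate. On an active site, set $g_{j,1}=\Had$ and $g_{j,t+1}=\Had\,(\sqrt Z)^{a_{j,t}}$, for bits $a_{j,t}$ to be chosen. On a wall, set $g_{w,t}=\mathds1$ for $t\le D$, and $g_{w,D+1}=\Had$.

Follow a Pauli operator $P$ through this circuit, ignoring its phase. Let $x_0$ be its $X$ part at the input, and $x_t$ its $X$ part just after $L_t$. We call $s(P)=x_0$ its \emph{syndrome}. On an active site, the $Z$ part after $L_t$ is $x_{j,t-1}$, and
\begin{equation}
\label{eq:wave}
x_{j,t+1}+x_{j,t-1}=x_{j-1,t}+x_{j+1,t}+a_{j,t}x_{j,t},\qquad1\le t\le D.
\end{equation}
On a wall, $x_{w,0}=\dots=x_{w,D}$, and we call this value the \emph{wall bit}. The positions $0$ and $n+1$ behave as walls whose bit is zero. The evolution in a block, in either direction of time, is thus determined by its \emph{data}: two consecutive rows and the two adjacent wall bits.

Let $\hat Z_S$ be the output observable $Z_S$ transported to the input, and let $s(S)$ be its syndrome. The sets $S$ and $s(S)$ contain the same walls. Moreover, $\hat Z_S$ anticommutes with $P$ exactly when $S\cdot x_{D+1}(P)=1$.

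Write $Y(j,t)$ for $Y_j$ inserted just after $L_t$ and transported to the input, and similarly for $X$ and $Z$. The \emph{directions} are
\begin{equation}
\label{eq:directions}
Y(j,t)\ \ (j\in[n],\ t\le D+1),\qquad Z(j,t)\ \ (j\text{ active},\ t\le D),\qquad X(w,t)\ \ (w\text{ a wall},\ t\le D).
\end{equation}
Their \emph{radius} is $\tau=D+1-t$, except that $Z(j,t)$ has radius $D-t$, since it commutes with the next $C$.

As in other dual-unitary circuits~\cite{Bertini}, these operators spread at the maximal speed inside a block. By Equation~\eqref{eq:wave}, the row $x_{t-1-i}$ of a direction at $(j,t)$ lies in $[j-i,j+i]$. It contains each of the two \emph{fronts} $j\pm i$ that lies in the block of $j$, or in an adjacent block if $j$ is a wall. In the same sense, $x_{D+1}$ has fronts $j\pm\tau$.

A \emph{collar} is a set $[w-R,w+R]\cap[n]$, where $w$ is a wall, $0$, or $n+1$. A direction is \emph{absorbed} if its backward cone $[j-t+1,j+t-1]\cap[n]$ lies in a collar. It is \emph{hidden} if $[j-\tau,j+\tau]\cap[n]\subseteq H$. Let $\mathcal P$ be the list of the following Pauli operators at the input:
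\begin{itemize}
\item the operators $X^s=\prod_{j\in s}X_j$, for $s$ contained in a collar, with the identity listed once;
\item the directions that are neither absorbed nor hidden, omitting all $X(w,t)$ and all $Y(j,1)$.
\end{itemize}
This list contains $X_j$ for every active $j$, because $Z(j,1)=X_j$. A listed direction is \emph{late} if $t>\delta m$. All other members of $\mathcal P$ are \emph{early}, and each has support of diameter at most $\rho$. The \emph{directions of a block} are the listed directions located in that block or on an adjacent wall.

\subsection{Two Properties of Random Bits}

In the next two lemmas, the bits $a_{j,t}$ of a block $I=[1,N]$ are independent and uniform.

\begin{lemma}
\label{lem:spread}
Evolve fixed nonzero data by $T$ steps of Equation~\eqref{eq:wave}, in either direction of time. The final row takes any given value with probability at most $8\cdot2^{-\min(T,m)/4}$.
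\end{lemma}

\begin{proof}
The evolution is invertible, so by conditioning on the earlier steps we may assume $12<T\le m$. Label the rows $x_0,\dots,x_{T+1}$. To each point $(j,t)$ with $1\le t\le T$, assign the coordinates $\ell^\pm=j\pm(T-t)$. Call the diagonal $\ell^-=\lambda$ \emph{occupied} if $\lambda\in I$ and $x$ is nonzero at one of its points in the block. Define occupied $\ell^+$ diagonals in the same way.

Reveal the bits in increasing order of $\ell^-$. The values of $x$ on the diagonal $\ell^-=\lambda$ depend only on bits from earlier diagonals. Summing Equation~\eqref{eq:wave} along this diagonal gives
\begin{equation}
x_{\lambda,T+1}=\sum_{\ell^-(j,t)=\lambda}a_{j,t}x_{j,t}+(\text{a function of earlier bits}).
\end{equation}
Each occupied diagonal therefore makes one bit of the final row conditionally uniform. The probability that the final row takes a given value and at least $J$ of these diagonals are occupied is at most $2^{-J}$. The same holds for $\ell^+$. It remains to show that one of the two families always has at least $T/4-2$ occupied diagonals.

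Suppose that a wall bit is nonzero, say the left one. For each $2\le t<T$, Equation~\eqref{eq:wave} at site $1$ forces a nonzero point with $\ell^+\in[T-t,T-t+2]$. This gives at least $(T-2)/3$ occupied diagonals.

Otherwise, take a nonzero point $(j_0,t_0)$ with $t_0\in\{T-1,T\}$. By reflection, assume $j_0\le(N+1)/2$. A nonzero point $(j,t)$ with $t\ge3$ has a nonzero predecessor among $(j\pm1,t-1)$, $(j,t-1)$ and $(j,t-2)$. Follow predecessors to a point $(j_1,t_1)$ with $t_1\in\{1,2\}$. Along this path, $\ell^+$ is nondecreasing and $\ell^-$ is nonincreasing, in steps of at most two. If $j_1\ge j_0-T/2$, then $\ell^+$ traverses $[j_0+1,j_0+T/2-2]\subseteq I$. If not, then $\ell^-$ traverses $[j_0-T/2,j_0-1]\subseteq I$. Either case gives enough occupied diagonals.
\end{proof}

\begin{lemma}
\label{lem:mix}
With zero wall bits, the Clifford operation applied to $I$, modulo Pauli operators, is within $o(1)$ of uniform on $\mathrm{Sp}(2N,\F)$ in total variation as $D\to\infty$.
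\end{lemma}

\begin{proof}
We use the standard comparison between spectral gap and diameter~\cite{DSC}. One step is $V\prod_j(\sqrt{Z_j})^{a_j}$, where $V=\Had^{\otimes N}C$. On the regular representation, its average is $V\Pi$, with $\Pi$ the projection onto the vectors fixed by all $\sqrt{Z_j}$. Up to unitary factors on either side, $(V\Pi)^3$ is the product of $V^{-1}\Pi V$, $\Pi$ and $V\Pi V^{-1}$. These project onto the vectors fixed by the quarter turns $e^{i\pi Q/4}$ about $Q=Z_{j-1}X_jZ_{j+1}$, $Q=Z_j$ and $Q=X_j$, respectively, with factors outside $I$ omitted.

These quarter turns generate the group with diameter $\Lambda=\operatorname{poly}(N)$. Indeed, the last two families give all single-qubit Clifford gates, and the first contains the turn about $X_1Z_2$. The turn about $Z_{j-1}X_jZ_{j+1}$ conjugates $Z_{j-1}Z_j$ into $Y_jZ_{j+1}$. By induction, each nearest-neighbour CZ gate is a word of length $O(N)$. Polynomially many of these and of single-qubit gates give any Clifford operation.

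Suppose that the three projections reduce the squared norm of a unit vector of mean zero by $\gamma$. The vector is then within $3\sqrt\gamma$ of each fixed subspace, so each generator moves it by at most $6\sqrt\gamma$. Averaging over the group shows that some element moves it by at least $\sqrt2$. Hence $\gamma\ge1/(18\Lambda^2)$. The group has order $2^{O(N^2)}$, so $\operatorname{poly}(N)$ steps suffice, and $N=O(\log D)$.
\end{proof}

\subsection{Choosing the Bits}

Suppose that $S\mapsto s(S)$ is a bijection of $\F^I$, and write $S(\cdot)$ for its inverse. On $I$, the operator $\hat Z_{S(u)}$ then has $X$ part $u$ and $Z$ part $\Gamma u$. The matrix $\Gamma$ is symmetric, because these operators commute. The \emph{class} of $j\in I$ is the set $S(\{j\})\cap H$.

\begin{lemma}
\label{lem:bits}
The bits can be chosen so that every block $I$ has the following properties.
\begin{enumerate}
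\item[(P1)] The map $S\mapsto s(S)$ is a bijection of $\F^I$. For each $j\in I$ and $e\in\F$, there are sites $l,l'$ in the class of $j$ such that $j,l,l'$ are pairwise more than $\rho$ apart and $\Gamma_{jl}=\Gamma_{jl'}=\Gamma_{ll'}=e$.
\item[(P2)] If two distinct directions of $I$ do not both have $t\le R/2$, then their syndromes differ at more than $2b$ sites of $I$.
\item[(P3)] The syndrome of each late direction of $I$ has more than $2b$ sites in $I$ outside the collars. If $H\subseteq I$, the same holds for each nonidentity Pauli operator on $H$ at the output.
\item[(P4)] We have $x_{D+1}\cap I\not\subseteq H$ for each late direction of $I$ other than $Y(w,D+1)$. The same holds for each input Pauli operator that has nonzero data in $I$ and acts on at most $\eta m$ sites of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The properties involve only the bits of $I$, so we treat each block separately and choose its bits at random. A block has $O(mD)$ directions. For large $\kappa_0$, a union of $D^2\operatorname{poly}(m)$ events of probability $2^{-\Omega(\delta^2m)}$ has probability $o(1)$.

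\emph{(P1).} For a uniform Clifford operation, the operators $\hat Z_{\{j\}}$ form a uniform basis of a uniform Lagrangian subspace. Their $X$ parts are independent with probability $\prod_{i=1}^N(1+2^{-i})^{-1}>0.4$. Conditioned on this event, $S(\cdot)$ is a uniform invertible matrix and $\Gamma$ is an independent uniform symmetric matrix. With probability $1-o(1)$, each class then has at least $m/2^b$ sites. If $\delta<2^{-b}/10$, the class of $j$ contains $\Omega(m)$ disjoint pairs $l,l'$ with the required spacing. Each pair succeeds independently with probability $1/8$. By Lemma~\ref{lem:mix}, (P1) holds with probability at least $0.4-o(1)$.

\emph{(P2).} Let the two times be $t\le t'$, with $t'>R/2$. There are $\operatorname{poly}(m)$ forbidden differences, so it suffices to bound the probability of each. If $t\le R/32$, the first syndrome has at most $2^{R/16}$ possible values. The second takes any given value with probability $O(2^{-R/8})$, by Lemma~\ref{lem:spread}.

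Suppose that $t>R/32$, and consider the data of the product of the two directions in rows $t$ and $t-1$. If $t'-t\ge m/3$, they vanish with probability $O(2^{-m/12})$. If $t'-t<m/3$, they never vanish. This is clear when $t=t'$ or when the wall bits differ. If both directions are on the same wall, the later one has a front in row $t-1$, where the earlier one is zero on $I$. If both are active, a front of the later one occupies different sites in the two rows, whereas the earlier one occupies a single site. Now condition on the bits of times at least $t$. Given nonzero data, Lemma~\ref{lem:spread} bounds the probability of each difference by $O(2^{-R/128})$.

\emph{(P3).} There are $2^{2R}\operatorname{poly}(m)$ forbidden syndromes. Each has probability $O(2^{-\delta m/4})$, and $2R\le\delta m/8$.

\emph{(P4).} For small $\eta$, the input operators in question have at most $2^{m/8}$ possible data. Each fails with probability $O(2^{-m/4})$. A direction of radius $\tau\ge m/4$ fails with probability $O(2^{-m/16})$.

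If $\tau<m/4$, at least one front of $x_{D+1}$ lies in $I$, and failure requires all such fronts to lie in $H$. If both fronts lie in $I$, or if $H$ contains an end of the chain, this would make the direction hidden. In the remaining case, $|H|\le3$, one front is in $H$ and the other is outside $I$, so $2\tau>d$. For each $\tau$ there are at most $12$ such directions, and each fails with probability at most $64\cdot2^{-\tau/4}$. The sum over $\tau>100$ is less than $0.1$.

All four properties thus hold together with probability at least $0.3-o(1)$.
\end{proof}

Fix such bits. Define the \emph{distance} between two syndromes to be their Hamming distance if they agree on all walls, and $\infty$ otherwise.

\begin{lemma}
\label{lem:separate}
The members of $\mathcal P$ have distinct syndromes. The syndrome of a late member is at distance more than $2b$ from all the others.
\end{lemma}

\begin{proof}
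For a late member, use (P2) against directions that share a block with it, and (P3) against all other members.

Consider an early listed direction at $(j,t)$. Let $w$ be the nearest of the walls, $0$ and $n+1$, and assume $w\le j$ by symmetry. Since the direction is not absorbed, its front $j+t-1$ exceeds $w+R$ and lies outside all collars. This distinguishes it from the operators $X^s$, and from directions with which it shares no block.

By (P2), only pairs with both times at most $R/2$ remain. For such a direction $j-t+1>w$, so both fronts lie in its block and the syndrome determines $(j,t)$. Finally, for $t\ge2$, the product $Y(j,t)Z(j,t)$ is proportional to $Z(j,t-1)$, whose syndrome is nonzero.
\end{proof}

\subsection{Perturbing the Input}

Modify the first layer so that each active input qubit $|0\rangle$ is replaced by the state with Bloch vector $(\epsilon,\epsilon,\sqrt{1-2\epsilon^2})$. Call the resulting circuit $\theta_\epsilon$, and write $\ev\cdot_\epsilon$ for expectations in the new input state. If $s(S)$ and $s(P)$ are at distance $l$, then
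\begin{equation}
\label{eq:order}
\ev{\hat Z_SP}_\epsilon=\epsilon^{\,l}\big(\omega+O(\epsilon^2)\big).
\end{equation}
Here $\omega=\pm1$ if the two operators commute, and $\omega=\pm i$ otherwise. The expectation is zero if $l=\infty$.

\begin{lemma}
\label{lem:independent}
Let $\epsilon>0$ be sufficiently small. Let $(c_P)_{P\in\mathcal P}$ be complex numbers, with $c_{\mathds1}$ real and each $c_{Y(w,D+1)}$ imaginary. If
\begin{equation}
\label{eq:relation}
\sum_{P\in\mathcal P}\operatorname{Re}\big(c_P\ev{\hat Z_SP}_\epsilon\big)=0
\end{equation}
for all $S\in\W$ disjoint from $H$, then $c=0$.
\end{lemma}

\begin{proof}
Suppose not. Take solutions of unit norm along a sequence $\epsilon\to0$, and let $c\ne0$ be a limit point. For each $S$, divide Equation~\eqref{eq:relation} by the lowest power of $\epsilon$ that occurs in it. In the limit, only the members whose syndromes are nearest to $s(S)$ contribute. If $P$ is the unique nearest member, we obtain $\operatorname{Re}c_P=0$ when $\hat Z_S$ commutes with $P$, and $\operatorname{Im}c_P=0$ when it anticommutes.

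For $P\ne\mathds1$, consider the blocks $I$ such that $s(P)$ meets $I$ or an adjacent wall. There is either one such block or two adjacent ones. Choose one of them, taking the block that contains $H$ if it qualifies. By (P1), for every $u\subseteq I$ there is a set $S$ with $s(S)=s(P)+u$, contained in these blocks and the wall between them. It belongs to $\W$, because $k\ge13m$. Whether $S$ avoids $H$, and whether $\hat Z_S$ commutes with $P$, is decided by the values of the linear functionals
\begin{equation}
\label{eq:functionals}
u\mapsto S(u)_j\quad(j\in H\cap I),\qquad u\mapsto S(u)\cdot x_{D+1}(P).
\end{equation}
There are at most $b$ of them.

\emph{Late members.} By (P4), the functionals are independent. Any prescribed values are therefore attained by some $u$ with $|u|\le b$. By Lemma~\ref{lem:separate}, $P$ is the unique member nearest to $s(P)+u$. Using both commutation signs gives $c_P=0$. For $P=Y(w,D+1)$, omit the last functional. In this case $w\in S$, so the operators anticommute, and the imaginary number $c_P$ vanishes.

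\emph{Early members other than $\mathds1$ and the active $X_j$.} Let $E\subseteq I$ contain the support of $P$ in $I$, with $|E|\le\eta m$. We claim that the functionals remain independent on $\F^{I\setminus E}$. A linear combination of them has the form $S(u)\cdot(\alpha x_{D+1}(P)+H')$, with $\alpha\in\F$ and $H'\subseteq H\cap I$. If it vanishes on $\F^{I\setminus E}$, it equals $u\cdot v=S(u)\cdot x_{D+1}(Z^v)$ for some $v\subseteq E$. Then $Q=P^\alpha Z^v$ satisfies $x_{D+1}(Q)\cap I=H'$. By (P4), $Q$ has zero data in $I$. Our choice of $I$ forces $\alpha=0$, and then $v=0$ and $H'=\emptyset$. This proves the claim.

For small $\delta$, we have $(b+2)(2\rho+1)\le\eta m$. The claim then lets us choose, one at a time, at most $b$ sites of $I$ on which the functionals have full rank. We keep each site more than $\rho$ from the support of $P$ and from the sites already chosen. Take $u$ to be a subset of these sites that gives the prescribed values.

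The distance from $s(P)+u$ to $s(P)$ is $|u|$. Late members are farther away, by Lemma~\ref{lem:separate}. So is any other early member whose syndrome misses $u$, because the syndromes are distinct. An early syndrome that meets $u$ contains one site of $u$ and is disjoint from $s(P)$. Its distance is at least $|u|-1+|s(P)|$, and is infinite if $s(P)$ contains a wall. Since $s(P)$ is neither empty nor a single active site, this also exceeds $|u|$. Hence $c_P=0$.

\emph{The identity.} The equation for $S=\emptyset$ gives $c_{\mathds1}=0$.

\emph{The active $X_j$.} Let $j,l$ be sites of the same block and class, more than $\rho$ apart. Then $S=S(\{j,l\})$ avoids $H$, and the nearest members are exactly $X_j$ and $X_l$. On site $j$, the operator $\hat Z_S$ acts as $X$ if $\Gamma_{jl}=\Gamma_{jj}$, and as $Y$ otherwise. Accordingly, $\epsilon\ev{\hat Z_SX_j}_\epsilon/\ev{\hat Z_S}_\epsilon$ tends to $1$ or to $-i$. Put $\xi_j(e)=\operatorname{Re}c_{X_j}$ if $e=\Gamma_{jj}$, and $\xi_j(e)=\operatorname{Im}c_{X_j}$ otherwise. The limiting equation is
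\begin{equation}
\xi_j(\Gamma_{jl})+\xi_l(\Gamma_{jl})=0.
\end{equation}
The three equations for a triangle supplied by (P1) force $\xi_j(e)=0$. This holds for both values of $e$, so $c_{X_j}=0$.

We have shown that $c=0$, which is a contradiction.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}]
Fix a small $\epsilon>0$, and let $\theta$ be near $\theta_\epsilon$. Write $\Psi(\theta)=U\phi$, where $U$ is the circuit $\theta$ with its first layer replaced by the Clifford first layer. Then $\phi$ is a product state near $|0\rangle^{\otimes n}$. Define the directions~\eqref{eq:directions} using $U$. To a vector $\chi$, associate the \emph{column} $(2\operatorname{Re}\langle\phi|U^\dagger Z_SU|\chi\rangle)_{S\in\W}$.

The columns of the vectors $-iP\phi$, as $P$ ranges over the directions, span $\operatorname{im}d\Phi_\theta$. To see this, note that the variations of a gate $g$ are generated by $gZg^\dagger$, $X$ and $Y$ if it is on a wall with $t\le D$, and by $gZg^\dagger$, $Y$ and $Z$ otherwise. The generator $gZg^\dagger$ acts trivially in the first layer, and in later layers it acts as $Z$ after the previous layer. The generator $Z$ after the last layer does not change $\Phi$. The claim follows by induction on $t$.

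Hidden directions have columns in $\Delta_H(\theta)$. An absorbed direction is supported in a collar, and a direction with $t=1$ is supported on one site. In these two cases, $P\phi$ is a complex combination of the vectors $X^s\phi$, with $s$ contained in that collar or site. The column of $i\phi$ is zero. Hence $\operatorname{im}d\Phi_\theta$ lies in the sum of $\Delta_H(\theta)$ and the real span of the columns of:
\begin{itemize}
\item $\phi$;
\item $X^s\phi$ and $iX^s\phi$, where $s$ is a nonempty subset of a collar or a single active site;
\item $-iP\phi$, where $P$ is a direction with $t\ge2$ that is neither absorbed nor hidden.
\end{itemize}
At $\theta_\epsilon$, we have $X(w,t)\phi=\pm iY(w,t)\phi$, because $Z_w$ is conserved and fixes $\phi$. Lemma~\ref{lem:independent} therefore shows that these columns are independent on the rows that avoid $H$. By continuity, this persists near $\theta_\epsilon$. A vector of $K_H(\theta)$ vanishes on those rows, so it lies in $\Delta_H(\theta)$. This proves (a).

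For (c), take $H=\{1\}$. No direction with $R+2\le t\le D-1$ is absorbed or hidden. Thus the rank is at least $2n(D-R-2)\ge3nD/2$.

For (b), let $I$ be the block containing $H$. By (P3), the $4^{|H|}$ output Pauli operators $Q$ on $H$ have syndromes at pairwise distance more than $2b$. For each $Q$, (P1) provides a set $S_Q\subseteq I\setminus H$ whose syndrome is within distance $|H|$ of $s(Q)$. By Equation~\eqref{eq:order}, the matrix $(\ev{Q'Z_{S_Q}}_{\Psi(\theta_\epsilon)})_{Q,Q'}$ tends to an invertible diagonal matrix as $\epsilon\to0$, after its rows are rescaled. It is therefore invertible for small $\epsilon$, and remains so near $\theta_\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. \textbf{12}, 1791 (2021).

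\bibitem{LSCB} C. Leadbeater, L. Sharrock, B. Coyle, and M. Benedetti, F-divergences and cost function locality in generative modelling with quantum circuits, arXiv:2110.04253 (2021).

\bibitem{Rudolph} M. S. Rudolph et al., Trainability barriers and opportunities in quantum generative modeling, arXiv:2305.02881 (2023).

\bibitem{Herrero} M. Herrero-Gonzalez et al., The Born ultimatum: conditions for classical surrogation of quantum generative models with correlators, arXiv:2511.01845 (2025).

\bibitem{Raj} S. Raj, N. Mathur, and A. Perdomo-Ortiz, ``Train classical, deploy quantum'' requires rethinking generalization, arXiv:2608.31117 (2026).

\bibitem{YuWei} N. Yu and T.-C. Wei, Learning marginals suffices!, arXiv:2303.08938 (2023).

\bibitem{HuangShallow} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, and J. R. McClean, Learning shallow quantum circuits, arXiv:2401.10095 (2024).

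\bibitem{Arunachalam} S. Arunachalam, Q. Huang, and M. Sinha, Learning random quantum circuits and the emergence of pseudorandomness, arXiv:2609.39821 (2026).

\bibitem{HuangHMM} Q. Huang, R. Ge, S. Kakade, and M. Dahleh, Minimal realization problems for hidden Markov models, arXiv:1411.3698 (2014).

\bibitem{Sharan} V. Sharan, S. Kakade, P. Liang, and G. Valiant, Learning overcomplete HMMs, arXiv:1711.02309 (2017).

\bibitem{Baumgratz} T. Baumgratz, D. Gross, M. Cramer, and M. B. Plenio, Scalable reconstruction of density matrices, Phys. Rev. Lett. \textbf{111}, 020401 (2013).

\bibitem{Connelly} R. Connelly, Generic global rigidity, Discrete Comput. Geom. \textbf{33}, 549 (2005).

\bibitem{Tanigawa} S. Tanigawa, Sufficient conditions for the global rigidity of graphs, J. Combin. Theory Ser. B \textbf{113}, 123 (2015).

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998), Chapters 2 and 9.

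\bibitem{Haferkamp} J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert, and N. Yunger Halpern, Linear growth of quantum circuit complexity, Nat. Phys. \textbf{18}, 528 (2022).

\bibitem{Bertini} B. Bertini, P. Kos, and T. Prosen, Exact correlation functions for dual-unitary lattice models in $1+1$ dimensions, Phys. Rev. Lett. \textbf{123}, 210601 (2019).

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Comparison techniques for random walk on finite groups, Ann. Probab. \textbf{21}, 2131 (1993).

\end{thebibliography}

\end{document}
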